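\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}
\usepackage{algpseudocode}
\usepackage{algorithm}
\newcommand{\conss}{\mathcal{S}}
\newcommand{\fail}{\mathcal{F}}
\newcommand{\local}{\textsc{Local}\xspace}
\newcommand{\congest}{\textsc{Congest}\xspace}

\begin{document}
\title{A Short Proof for Exact Distributed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Distributed Markov chains give fast approximate samplers for many weighted
local constraint satisfaction problems. Pemmaraju and Sobel (arXiv 2023) showed
that, under a general condition, coupling from the past turns such a chain into
an \textit{exact} sampler that takes $O(\log n)$ rounds in the \local model. We
give a short, self-contained proof of their theorem, for the same algorithm and
with the same bound. The longest part of the original argument compares forward
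and backward transition probabilities through two matchings and their case
analyses. We replace it by one product formula of Edwards--Sokal type, whose
symmetry can be read off directly. The running time follows from a union bound
at a single vertex. The proof needs no ergodicity assumption, and it also shows
that every vertex outputs its label after $O(1)$ rounds in expectation.

\keywords{Distributed Sampling, Perfect Sampling, Local Metropolis Chain,
Bounding Chains}
\end{abstract}

\section{Introduction}
In a weighted local constraint satisfaction problem (CSP), the vertices of a
network receive labels, and the weight of a labeling is a product of factors,
each involving a set of nearby vertices. The \textit{sampling} problem asks the
network to produce a labeling with probability proportional to its weight.

Feng, Sun, and Yin \cite{FSY} approached this problem with the \textit{Local
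Metropolis} chain, in which all vertices propose new labels at once and each
constraint may veto the proposals of its members. For colorings, Fischer and
Ghaffari \cite{FG} and Feng, Hayes, and Yin \cite{FHY} obtained better results
by letting only a random subset of the vertices propose. Stopping such a chain
at a fixed time gives an approximate sample. Pemmaraju and Sobel \cite{PS}
extended the second chain to all weighted local CSPs and removed the error,
using \textit{coupling from the past (CFTP)} \cite{PW} and \textit{bounding
chains} \cite{HN,Huber}. The purpose of this paper is to give a simpler proof of
their result.

Most of the work in their proof, which extends that of \cite{FSY}, goes into
showing that the chain preserves the target distribution. For each pair of
states, they construct a bijection between forward and backward moves and take
the ratio of the probabilities of matched moves. The ratio is evaluated
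separately for constraints that veto and constraints that do not. The second
kind requires a further matching, defined in four cases, that leaves one term
unmatched on each side.

These steps can be avoided by not conditioning on the current state. The
probability that a constraint accepts is a product over all mixtures of current
and proposed labels except one, and \textit{the target distribution supplies
the missing factor}. Hence, in equilibrium and given the vetoes, the current and
proposed labels of a vertex that accepts are exchangeable. All that the chain
does is exchange them.

\paragraph{Comparable Results.}
The exchange of current and proposed labels already underlies the bijections in
\cite{FSY,FHY,PS}. The closest precedent for our argument is the proof of
\cite[Theorem~4]{FHY}. In verifying their bijection for uniform proper
colorings, Feng, Hayes, and Yin insert the missing factor, which equals $1$
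there, to see that their deterministic check is symmetric. With general
weights the check is random and is not symmetric, but the joint distribution of
labels and vetoes is. Passing to such a joint distribution is the method of
Edwards and Sokal \cite{ES} for the Swendsen--Wang dynamics; see also Kandel and
Domany \cite{KD} and the two-replica algorithm of Redner, Machta, and Chayes
\cite{RMC}. We know of no earlier use of it for the Local Metropolis chain. The
later paper \cite{Sobel} refers to \cite{PS} for the general chain.

Other exact distributed samplers rely on different hypotheses: a condition of
local lemma type \cite{GJL}, strong spatial mixing, which gives a
polylogarithmic number of rounds \cite{FY,FJY}, or the special structure of
colorings of trees \cite{DSV}.

\subsection{Main Results}
We prove the following, without using any outside result.
\begin{enumerate}
\item The chain of \cite{PS} satisfies detailed balance for every weighted CSP
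(Theorem~\ref{thm:balance}). The proof is a single formula, and this is the main
simplification.
\item Under the condition of \cite[Theorem~2]{PS}, the sampler is exact and
meets the time bound stated there (Theorem~\ref{thm:main} and
Corollary~\ref{cor:rounds}). Uncertainty spreads by the same local mechanism as
in \cite{PS}. We bound it one vertex at a time, in the spirit of H\"aggstr\"om
and Steif \cite{HS}, and directly for the process run from the past. This
dispenses with the time reversal and the global drift argument, and it gives a
geometric tail bound at every vertex. Exactness follows by the argument of Propp
and Wilson \cite{PW}, in a form that does not need the assumption of \cite{PS}
that valid labelings are connected by single-vertex changes.
\item As an illustration, we recover the $O(\log n)$-round \congest sampler of
\cite{PS} for the hardcore model (Theorem~\ref{thm:hardcore}). We can let every
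vertex propose in every step, so there is no parameter to tune.
\end{enumerate}

\section{Technical Preliminaries}
\subsection{Sampling Weighted Local CSPs}
Let $G=(V,E)$ be a graph with $n\ge2$ vertices, and let $L$ be a finite set of
labels.\footnote{The size of $L$ may depend on $n$. The proofs of
Theorems~\ref{thm:balance} and~\ref{thm:main} also apply unchanged to countable
$L$, provided that the normalizations below are possible.}
A \textit{weighted CSP} has a function $b_v:L\to\mathbb{R}^{\ge0}$ for each
vertex $v$, a family $\conss\subseteq2^V$ of \textit{constraint sets}, and a
function $C_R:L^R\to\mathbb{R}^{\ge0}$ for each $R\in\conss$. For $x\in L^V$, we
write $C_R(x)$ for the value of $C_R$ on the restriction of $x$ to $R$. The
target distribution is
\[
\pi(x)\ \propto\ \prod_{v\in V}b_v(x_v)\prod_{R\in\conss}C_R(x).
\]
A labeling is \textit{valid} if this product is positive, and we assume that a
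valid labeling exists. Rescaling does not affect $\pi$, so we take each $b_v$ to
be a probability distribution and each $C_R$ to have maximum $1$. Let
$\Omega=\prod_v\{l\in L:b_v(l)>0\}$. This set contains all valid labelings and
may contain invalid ones.

Let $k\ge1$ bound the diameter in $G$ of every constraint set. Let $\Delta_k$ be
the largest number of other vertices within distance $k$ of a vertex, and put
$\Delta=\Delta_1$. We write $N(v)$ for the set of vertices other than $v$ that
share a constraint set with $v$, so that $|N(v)|\le\Delta_k$.

\subsection{Distributed Models}
Vertices have unique IDs and private randomness, know the constraints that
involve them, and exchange messages with their neighbors in synchronous rounds.
Messages are unrestricted in the \local model and have $O(\log n)$ bits in the
\congest model.

\section{Distributed Markov Chain}
Algorithm~\ref{alg:chain} is the chain of \cite{PS}, with parameter
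$p\in(0,1]$. Given a current labeling $x$, proposals $\sigma$, and a set
$S\subseteq V$, let $x^S$ be the labeling that equals $\sigma$ on $S$ and $x$
elsewhere. For convenience, inactive vertices also draw proposals, which are
never used.

\begin{algorithm}
\caption{One step from the labeling $x\in\Omega$}
\label{alg:chain}
\begin{algorithmic}[1]
\State Each vertex independently joins the \textit{active} set $A$ with
probability $p$.
\State Each vertex $v$ independently draws a proposal $\sigma_v$ from $b_v$.
\State Each $R\in\conss$ independently \textit{passes} with probability
$q_R(x,\sigma)=\prod_{\emptyset\ne S\subseteq A\cap R}C_R(x^S)$.
\State Let $\fail$ be the family of constraint sets that fail, and let
$W=A\setminus\bigcup_{R\in\fail}R$.
\State The new labeling is $x^W$.
\end{algorithmic}
\end{algorithm}

For example, an edge $R=\{u,v\}$ with both ends active passes with probability
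$C_R(\sigma_u,x_v)\,C_R(x_u,\sigma_v)\,C_R(\sigma_u,\sigma_v)$. The fourth
combination, $C_R(x_u,x_v)$, is a factor of $\pi(x)$.

\begin{theorem}\label{thm:balance}
Let $X\sim\pi$, and let $Y$ be the result of one step from $X$. Then $(X,Y)$ and
$(Y,X)$ have the same distribution. In other words, detailed balance holds, and
in particular $Y\sim\pi$.
\end{theorem}
\begin{proof}
Condition on $A$, and put
\[
h_R(x,\sigma)=C_R(x)\,q_R(x,\sigma)=\prod_{S\subseteq A\cap R}C_R(x^S).
\]
The probability that $X=x$, the proposals are $\sigma$, and exactly the sets in
$\fail$ fail is proportional to
\[
\prod_{v\in V}b_v(x_v)\,b_v(\sigma_v)\ \cdot
\prod_{R\in\conss\setminus\fail}h_R(x,\sigma)\ \cdot
\prod_{R\in\fail}\bigl(C_R(x)-h_R(x,\sigma)\bigr).
\]
Condition on $\fail$ as well, which fixes $W$, and exchange $x_v$ with
$\sigma_v$ at every $v\in W$. The first product is symmetric. So is the second,
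because the exchange only permutes the factors of $h_R$, by
$S\mapsto S\mathbin{\triangle}(W\cap R)$. The third involves no vertex of $W$.
Thus the exchange preserves the conditional distribution of $(X,\sigma)$, and it
interchanges $X$ and $Y=X^W$.\qed
\end{proof}

\section{Distributed Coupling From the Past}
We first describe the sampler of \cite{PS}, and then analyze it in
Section~\ref{sec:analysis}.

\subsection{Coupling From the Past and Bounding Chains}
The random choices of a step can be made before $x$ is known. We draw $A$ and
$\sigma$, and independently for each $R$ we draw a table that says whether $R$
passes, for every setting of the activity bits, labels, and proposals on $R$.
Each entry must say ``pass'' with the corresponding probability $q_R$. The
entries of one table may be correlated in any way; for instance, they may all be
decided by one uniform number in $[0,1]$. The step is now a random map
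$f:\Omega\to\Omega$, and $f(x)_v$ depends only on the labels that $x$ gives to
$N(v)\cup\{v\}$.

Let $f_1,f_2,\ldots$ be independent copies of $f$, where $f_t$ is the step taken
at time $-t$. Running the chain from time $-T$ to time $0$ gives the map
$F_T=f_1\circ\cdots\circ f_T$.

A bounding chain keeps a set of possible labels at each vertex. For a nonempty
product set $B=\prod_vB_v\subseteq\Omega$, define
\[
\hat f(B)=\prod_{v\in V}\{f(x)_v:x\in B\},
\qquad\text{and let}\qquad
B^T=\hat f_1\circ\cdots\circ\hat f_T(\Omega),
\]
with $B^0=\Omega$. Since $\hat f$ respects inclusion and
$f(B)\subseteq\hat f(B)\subseteq\Omega$, we have
\begin{equation}\label{eq:nested}
F_T(\Omega)\subseteq B^T\subseteq B^{T-1}.
\end{equation}
Let $T_v$ be the least $T\ge1$ for which $B^T_v$ is a singleton, and call its
element $Z_v$. By (\ref{eq:nested}), $B^T_v=\{Z_v\}$ for all $T\ge T_v$. The
sample is the labeling $Z$, and $T^*=\max_vT_v$ is the first time at which all
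label sets are singletons.

\subsection{Distributed Bounding Chains}\label{sec:algorithm}
Each vertex draws its own activity bits and proposals, and the tables of $R$ are
drawn by the member of $R$ with the largest ID. A vertex can then compute its
coordinate of $\hat f_t(B)$ from data held within distance $k$.

The sampler runs in stages $T=1,2,4,\ldots$. In stage $T$, the vertices that
have not yet output a label wake everyone within distance $kT$ by flooding. Each
awake vertex draws whatever part of its share of $f_1,\ldots,f_T$ it has not
drawn before. Starting from $\Omega$, the vertices then apply
$\hat f_T,\ldots,\hat f_1$ in turn. The $i$th of these updates is carried out by
the vertices within distance $k(T-i)$ of an unfinished vertex. At the end, each
unfinished vertex $v$ knows $B^T_v$, and it outputs $Z_v$ if this set is a
singleton.

Stage $T$ takes $O(kT)$ rounds, and $v$ finishes in a stage with $T<2T_v$. So
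$v$ outputs $Z_v$ within $O(kT_v)$ rounds.

\subsection{Analysis}\label{sec:analysis}
We say that $f$ \textit{resets} $v$ if $f(x)_v$ is the same for all
$x\in\Omega$. We say that $f$ \textit{exposes} $v$ if there are $x,y\in\Omega$
with $x_v=y_v$ and $f(x)_v\ne f(y)_v$. The parameters of \cite{PS}, which are
modeled on those of \cite{HN}, are numbers $\gamma$ and $\beta$ such that, for
every $v$,
\[
P(f\text{ resets }v\mid v\in A)\ge\gamma,
\qquad
P(f\text{ exposes }v\mid v\in A)\le\beta.
\]
An inactive vertex keeps its label and so is never exposed. Therefore
$\delta=p\gamma-\Delta_kp\beta$ satisfies
\begin{equation}\label{eq:condition}
P(f\text{ resets }v)-|N(v)|\cdot P(f\text{ exposes }v)\ \ge\ \delta
\qquad\text{for all }v\in V.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\gamma>\Delta_k\beta$ and let $\delta=p\gamma-\Delta_kp\beta$, or
more generally let $\delta>0$ be any number satisfying (\ref{eq:condition}).
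Then $P(T_v>T)\le(1-\delta)^T$ for every vertex $v$ and every $T\ge1$, and
$T^*=O(\frac1\delta\log n)$ with high probability. The output $Z$ has
distribution exactly $\pi$.
\end{theorem}
\begin{proof}
Let $m_T=\max_vP(|B^T_v|>1)$. Write $B^T=\hat f_1(B)$, where
$B=\hat f_2\circ\cdots\circ\hat f_T(\Omega)$ is independent of $f_1$ and is
distributed as $B^{T-1}$. If $|B^T_v|>1$, then $f_1(x)_v\ne f_1(y)_v$ for some
$x,y\in B$. If $x_v\ne y_v$, then $|B_v|>1$ and $f_1$ does not reset $v$. If
$x_v=y_v$, then $f_1$ exposes $v$, and $x$ and $y$ differ at some $u\in N(v)$,
so $|B_u|>1$. A union bound and (\ref{eq:condition}) give
\[
P(|B^T_v|>1)\le
\bigl(1-P(f\text{ resets }v)+|N(v)|\,P(f\text{ exposes }v)\bigr)\,m_{T-1}
\le(1-\delta)\,m_{T-1}.
\]
Hence $P(T_v>T)\le m_T\le(1-\delta)^T$ and $P(T^*>T)\le ne^{-\delta T}$. The
last quantity is at most $n^{-c}$ once $T\ge\frac{c+1}{\delta}\ln n$.

For exactness, take $X\sim\pi$ independent of the maps. Then $F_T(X)\sim\pi$ for
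every $T$ by Theorem~\ref{thm:balance}, and $F_T(X)=Z$ whenever $T\ge T^*$ by
(\ref{eq:nested}). So $|P(Z=x)-\pi(x)|\le P(T^*>T)$ for every $x$, and the right
side tends to $0$ as $T\to\infty$.\qed
\end{proof}

\begin{corollary}\label{cor:rounds}
Under the hypothesis of Theorem~\ref{thm:main}, the algorithm samples exactly
from $\pi$ in $O(\frac k\delta\log n)$ rounds of the \local model with high
probability, and each vertex outputs its label after $O(\frac k\delta)$ rounds
in expectation. If $p$ and $\gamma-\Delta_k\beta$ are bounded below by positive
constants, these bounds are $O(k\log n)$ and $O(k)$. If the constraint sets are
edges (so that $k=1$) and $|L|=O(1)$, the same bounds hold in the \congest
model.
\end{corollary}
\begin{proof}
Vertex $v$ needs $O(kT_v)$ rounds by Section~\ref{sec:algorithm}, and
$E[T_v]=\sum_{T\ge0}P(T_v>T)\le1/\delta$. With edge constraints and $|L|=O(1)$,
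each message is a wake-up signal or consists of a label set, an activity bit, a
proposal, and at most one table. This is $O(1)$ bits.\footnote{The \congest
statement in \cite{PS} is phrased for $k=1$, which we read as referring to unary
and edge constraints. Taken literally, $k=1$ also allows larger cliques. The
same count covers these if the degree is bounded, or if the constraints are
$0/1$-valued, so that no tables need to be sent. If there are unboundedly many
random tables per edge, they need not fit into a message. That case is not
discussed in \cite{PS}, and for it we claim only the \local bound.}\qed
\end{proof}

\section{Results for a Specific CSP}
The \textit{hardcore model} with fugacity $\lambda>0$ has $L=\{0,1\}$,
$b_v(1)=\frac{\lambda}{1+\lambda}$, and $\conss=E$. An edge constraint has value
$0$ on $(1,1)$ and value $1$ otherwise. The next statement is
\cite[Theorem~3]{PS}. We do not revisit the other application in that paper, to
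dominating sets.

\begin{theorem}\label{thm:hardcore}
For any constant $\alpha<1$ and any $\lambda\le\alpha/\Delta$, the hardcore
model can be sampled exactly in $O(\log n)$ \congest rounds with high
probability.
\end{theorem}
\begin{proof}
Take $p=1$. An edge $\{u,v\}$ fails exactly when one of $(\sigma_u,x_v)$,
$(x_u,\sigma_v)$, and $(\sigma_u,\sigma_v)$ equals $(1,1)$. Let $v$ have degree
$d$. If some neighbor proposes $1$, then $f(x)_v=x_v$ for all $x$, since either
that edge fails or $x_v=\sigma_v=0$. So $v$ is not exposed in this case. With
probability $(1+\lambda)^{-d}$ all neighbors propose $0$. Then $v$ is reset if
$\sigma_v=0$, so it can be exposed only if $\sigma_v=1$. The left side of
(\ref{eq:condition}) is therefore at least
\[
\frac{1-d\lambda}{(1+\lambda)^{d+1}}\ \ge\ \frac{1-\alpha}{e^2},
\]
where we used $(d+1)\lambda\le2$. Now apply Corollary~\ref{cor:rounds}.\qed
\end{proof}

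\section{Conclusion}
The theorem of Pemmaraju and Sobel rests on one symmetry and one union bound.
The symmetry also explains which filters are correct. The proof of
Theorem~\ref{thm:balance} works whenever $C_R(x)\,q_R(x,\sigma)$ depends only on
the labels and proposals in $R$ and is unchanged by exchanging $x_v$ with
$\sigma_v$ at an active vertex. On valid labelings, the largest such passing
probability is $\min_{S\subseteq A\cap R}C_R(x^S)/C_R(x)$. It would be
interesting to know how far this filter extends the range of soft constraints,
such as those of the Ising model, that can be sampled exactly in $O(\log n)$
rounds.

\end{document}
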